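\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oP}{\overline{P}}
\newcommand{\oS}{\overline{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
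\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[Null space conditions for arbitrary norms]{Null space conditions for arbitrary norms and optimal block-sparse recovery of semidefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article characterizes uniform sparse recovery under side constraints by a single null space property (NSP). It is valid for every norm and every representation map, as long as the constraint set is convex or closed under addition. This strengthens a theorem of Heuer, Matter, Pfetsch and Theobald. For positive semidefinite block-diagonal matrices we obtain an eigenvalue criterion for every unitarily invariant inner norm, in closed form for the Frobenius norm, which answers a question of these authors. We also determine how many measurements the NSP requires. For $s$ nonzero blocks of dimension $D\ge2$ among sufficiently many, the minimum is $sD+1$ if the inner norm is smooth at rank-one matrices, and $sD$ otherwise.
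\end{abstract}

\maketitle

\section{Introduction}

Our guiding example is the following recovery task. A block-diagonal matrix $X^{(0)}$ with $k$ blocks is known to be positive semidefinite (psd) and to have at most $s$ nonzero blocks. Given $m$ linear measurements $A(X^{(0)})$, one chooses a norm $\Phi$ on the blocks, the \emph{inner norm}, and solves
\begin{equation}\label{eq:intro}
\min\,\Big\{\sum_{i=1}^k\Phi(X_i) : A(X)=A(X^{(0)}),\ X\succeq0\Big\}.
\end{equation}
Diagonal blocks give the case of nonnegative block-sparse vectors. One speaks of \emph{uniform recovery} if every such $X^{(0)}$ is the only solution. A null space property (NSP) expresses this as an inequality on the kernel of $A$; see Foucart and Rauhut~\cite{FR} for background.

Juditsky et al.~\cite{JKN} unified many NSPs without side constraints. Heuer, Matter, Pfetsch and Theobald~\cite{HMPT} added a constraint set, and Matter~\cite{Matter} developed their framework further. The main result of~\cite{HMPT}, Theorem~2.7, assumes that the sparsity projectors split both the constraint set and the norm. It then gives two NSPs in terms of decompositions $v=v^{(1)}-v^{(2)}$ of a null vector into feasible elements. The first applies only if the norm is additive on feasible signals with a common support, as for the inner nuclear norm in~\eqref{eq:intro}. The second ranges over all decompositions, which amounts to comparing every signal with every competitor. No explicit criterion is derived for~\eqref{eq:intro} with the customary Frobenius or $\ell_2$-norm, and \cite[Section~5]{HMPT} asks what happens for such inner norms.

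More is known about a fixed signal. Its recovery is governed by its descent cone, and uniform recovery by the union of all these cones; see Traonmilin et al.~\cite{TGV}. For a nonnegative block-sparse vector with prescribed block directions and the inner $\ell_2$-norm, Stojnic~\cite[Theorem~3]{Stojnic} gives a criterion that leaves only the case of equality undecided. The role of this case for individual signals is studied by Yi and Xu~\cite{YX} and Fadili et al.~\cite{FNT}. To our knowledge, an exact uniform criterion in closed form has been missing, and so has the least number of measurements for~\eqref{eq:intro}.

\smallskip\noindent
\textbf{Main contributions.}
1. Theorem~\ref{thm:main} characterizes uniform recovery by one NSP. Of the assumptions (A1)--(A4) of~\cite{HMPT}, it keeps only that the constraint set is closed under addition, and convexity may replace this. Under all of those assumptions, our NSP is the classical one with the norm on the support replaced by its smallest convex extension from the feasible cone (Theorem~\ref{thm:decomp}).

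2. Theorem~\ref{thm:psd} characterizes uniform and robust recovery of psd block-diagonal matrices, for all unitarily invariant inner norms and arbitrary rank bounds on the blocks. Corollary~\ref{cor:schatten} makes it explicit for Schatten norms. For the Frobenius norm, uniform recovery does not imply robust recovery.

3. We find the least number of measurements. For the inner nuclear norm we do so for all block sizes, and no decoder can use fewer (Theorem~\ref{thm:count}). With blocks of dimension $D\ge2$ the number is $sD$, as if the support were known, whereas $2sD$ are necessary without the side constraint when $k\ge2s$. Theorem~\ref{thm:class} classifies the inner norms that reach $sD$ for every $k$. All others need exactly one more measurement for large~$k$.

\smallskip
Sections~\ref{sec:general}, \ref{sec:psd} and~\ref{sec:class} treat these three points in turn. Section~\ref{sec:open} collects open questions.

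\smallskip\noindent
\textbf{Notation.}
We write $[k]=\{1,\dots,k\}$, $\oS=[k]\setminus S$, and $\cN(A)$ for the kernel of $A$. For a real symmetric matrix $V$, the vector $\lambda(V)$ lists the eigenvalues in nonincreasing order, $n_+(V)$ counts the positive ones, and $\norm{V}_q=\norm{\lambda(V)}_q$. The splitting of a vector or symmetric matrix into its positive and negative parts is $V=V^+-V^-$. The subdifferential $\partial\norm{w}$ of a norm consists of the $g$ in the dual unit ball with $\ip{g}{w}=\norm{w}$.

\section{General sparsity structures and arbitrary norms}\label{sec:general}

We use the language of~\cite{HMPT,JKN}. Let $\cX$ and $\cE$ be finite-dimensional Euclidean spaces, $A\colon\cX\to\R^m$ and $B\colon\cX\to\cE$ linear maps, and $\norm{\cdot}$ a norm on $\cE$. Let $\cC\subseteq\cX$ contain $0$, and let $\cP_s$ be any family of linear maps on $\cE$. The \emph{$s$-sparse} elements of $\cC$ are those in one of the sets
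\[
\cC_P:=\{x\in\cC : PBx=Bx\},\qquad P\in\cP_s .
\]
The recovery problem is
\begin{equation}\label{eq:rec}
\min\,\{\norm{Bx} : Ax=b,\ x\in\cC\}.
\end{equation}

\subsection{A single null space property}

For $w,y\in\cE$ let
\begin{equation}\label{eq:delta}
\delta(w;y):=\min_{g\in\partial\norm{w}}\ip{g}{y}
=\sup_{\tau>0}\frac{\norm{w}-\norm{w-\tau y}}{\tau}.
\end{equation}
The equality is standard, and the quotient is nonincreasing in $\tau$ \cite[Theorems~23.1 and~23.4]{Rock}. Let $K_P$ be the convex cone generated by $B\cC_P$, and define the \emph{gain function}
\[
\gamma_P(y):=\sup_{w\in K_P}\delta(w;y).
\]
It depends only on the norm and on $K_P$. It is positively homogeneous and $1$-Lipschitz, with $|\gamma_P(y)|\le\norm{y}$. By~\eqref{eq:delta}, $\delta(\cdot\,;y)$ is lower semicontinuous, so \emph{any dense subset of $K_P$ gives the same supremum}.

The faces of the unit ball decide the case of equality. For $g$ in the dual unit ball put $\cC^g:=\{x\in\cC:\ip{g}{Bx}=\norm{Bx}\}$. Call $v\in\cX$ \emph{$P$-flat} if for some such $g$
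\[
\ip{g}{Bv}=\gamma_P(Bv)\qquad\text{and}\qquad v\in(\cC_P\cap\cC^g)-\cC^g .
\]

\begin{definition}
The map $A$ has the \emph{gain null space property} of order $s$ for $\cC$ if, for all $v\in\cN(A)\setminus\{0\}$ and $P\in\cP_s$,
\begin{equation}\label{eq:nsp}
v\in\cC_P-\cC\quad\Longrightarrow\quad\gamma_P(Bv)\le0,\tag{$\mathrm{NSP}^{\cC}$}
\end{equation}
with strict inequality if $v$ is $P$-flat.
\end{definition}

\begin{theorem}\label{thm:main}
If $\cC$ is closed under addition or convex, the following are equivalent:
\begin{itemize}
\item[(i)] For each $s$-sparse $x^{(0)}\in\cC$, problem~\eqref{eq:rec} with $b=Ax^{(0)}$ has $x^{(0)}$ as its only solution.
\item[(ii)] $A$ has the gain null space property of order $s$ for $\cC$.
\end{itemize}
\end{theorem}

A \emph{pair} for $v$ is an element $(x,z)\in\cC_P\times\cC$ with $x-z=v$. Its \emph{value} is $\norm{Bx}-\norm{Bz}$. The proof rests on computing the supremum of these values.

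\begin{lemma}\label{lem:gain}
Let $\cC$ be closed under addition and $v\in\cC_P-\cC$. The supremum of the values of the pairs for $v$ is $\gamma_P(Bv)$. It is attained if and only if $v$ is $P$-flat.
\end{lemma}

\begin{proof}
Let $y=Bv$ and let $(x,z)$ be a pair. Taking $\tau=1$ in~\eqref{eq:delta} gives
\begin{equation}\label{eq:chain}
\norm{Bx}-\norm{Bz}\le\delta(Bx;y)\le\gamma_P(y).
\end{equation}
Now let $w=\sum_jc_jBx_j\in K_P$ with $c_j\ge0$ and $x_j\in\cC_P$. For $t>0$ the element $u_t=\sum_j\lfloor tc_j\rfloor x_j$ lies in $\cC_P$, so $(x+u_t,z+u_t)$ is a pair for $v$. Moreover, $w_t:=B(x+u_t)/t$ tends to $w$ as $t\to\infty$. For $\tau>0$ and $t\ge1/\tau$, the value of this pair is
\[
\frac{\norm{w_t}-\norm{w_t-y/t}}{1/t}\ \ge\ \frac{\norm{w_t}-\norm{w_t-\tau y}}{\tau}.
\]
Letting $t\to\infty$ and then taking the supremum over $\tau$ and $w$ proves the first claim.

If $(x,z)$ has value $\gamma_P(y)$, then~\eqref{eq:chain} yields $g\in\partial\norm{Bx}$ with $\ip{g}{y}=\gamma_P(y)$. Hence $\ip{g}{Bz}=\norm{Bx}-\gamma_P(y)=\norm{Bz}$, and $v$ is $P$-flat. Conversely, a pair with $x,z\in\cC^g$ has value $\ip{g}{y}$.
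\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement~(i) says that, for each $P\in\cP_s$, all pairs for nonzero null vectors have negative value. A nonempty set of reals consists of negative numbers exactly when its supremum is nonpositive and, if attained, negative. So Lemma~\ref{lem:gain} settles the case that $\cC$ is closed under addition.

If $\cC$ is convex, then $\widehat\cC=\bigcup_{t>0}t\,\cC$ is closed under addition and has the same cones $K_P$. Since $0\in\cC$, any two elements of $\widehat\cC$ can be scaled into $\cC$ by a common positive factor. By homogeneity, neither (i) nor (ii) changes when $\cC$ is replaced by $\widehat\cC$.
\end{proof}

\begin{example}
The remaining hypothesis cannot be omitted. Take $\cC=\{-1,0,1\}^2$, $A=(1,-2)$, $B$ the identity, the $\ell_1$-norm and the two coordinate projectors. The only points of $\cC$ with equal measurements are $(1,0)$ and $(-1,-1)$, and their negatives. Thus (i) holds. Yet $\gamma_P((2,1))=1$ for the projector onto the first coordinate.
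\end{example}

\subsection{Decomposable norms}

In~\cite{HMPT}, each $P$ comes with a second linear map $\oP$. With $\cD=B\cC$, the assumptions made there are the following.
\begin{itemize}
\item[(A1)] $B$ is injective, $\cC+\cC\subseteq\cC$, $P^2=P$ and $P\cD\subseteq\cD$.
\item[(A2)] $\oP P=0$ and $\oP\cD\subseteq\cD$.
\item[(A3)] $P+\oP$ is the identity.
\item[(A4)] For $x\in\cC_P$, $z\in\cC$ and $v=x-z$, the inequality
\[
\norm{Bx}\le\norm{Bz}+\norm{PBv^{(1)}}-\norm{PBv^{(2)}}-\norm{\oP Bv}
\]
holds for all (A4a), or for some (A4b), $v^{(1)},v^{(2)}\in\cC$ with $v=v^{(1)}-v^{(2)}$.
\end{itemize}
In this setting the gain function has a geometric meaning. The description of smallest convex extensions by tangent planes used below is known; see, e.g.,~\cite{AM}.

\begin{theorem}\label{thm:decomp}
Assume \textup{(A1)--(A3)} and either version of \textup{(A4)}. Among the convex functions on $L_P:=\operatorname{span}K_P$ that agree with the norm on $K_P$ there is a smallest one, $h_P$, and it is sublinear. For $v\in\cC-\cC$, the implication in~\eqref{eq:nsp} reads
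\[
-\oP Bv\in\cD\quad\Longrightarrow\quad h_P(PBv)\le\norm{\oP Bv},
\]
again with strict inequality if $v$ is $P$-flat.
\end{theorem}

\begin{proof}
Let $W$ be the set of relative interior points $w$ of $K_P$ at which the restriction of the norm to $L_P$ has a gradient $g_w$. It is dense in $K_P$ \cite[Theorem~25.5]{Rock}. Hence $\gamma_P(y)=\sup_{w\in W}\ip{g_w}{y}$ for $y\in L_P$, which is sublinear. On $K_P$ it equals the norm, since $\delta(y;y)=\norm{y}$. Any convex extension $F$ has gradient $g_w$ at $w\in W$, so $F(y)\ge\norm{w}+\ip{g_w}{y-w}=\ip{g_w}{y}$. Thus $h_P$ exists and is the restriction of $\gamma_P$ to $L_P$.

By (A1), $B\cC_P=P\cD$. Given $z\in\cC$, apply (A4) to the $x\in\cC_P$ with $Bx=PBz$. Then $PBv=0$, so $PBv^{(1)}=PBv^{(2)}$, and we get $\norm{PBz}+\norm{\oP Bz}\le\norm{Bz}$. By (A3), equality holds.

If $v$ has a pair $(x,z)$, then $-\oP Bv=\oP Bz\in\cD$. Conversely, let $v\in\cC-\cC$ and $-\oP Bv\in\cD$. There are $a,a'\in P\cD$ with $a-a'=PBv$. Each such choice defines a pair for $v$ by $Bx=a$ and $Bz=a'-\oP Bv$, and all pairs arise in this way. By the previous paragraph, the value is $\norm{a}-\norm{a'}-\norm{\oP Bv}$. Lemma~\ref{lem:gain}, applied to $\cC$ and also to $P\cD$ with the identity as representation map, gives $\gamma_P(Bv)=h_P(PBv)-\norm{\oP Bv}$.
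\end{proof}

\begin{remark}
The explicit conditions in~\cite{HMPT} correspond to two extreme cases. If $K_P$ is a subspace, then $h_P$ is the norm. If the norm is linear on $K_P$, then $h_P$ is linear. In both cases the supremum in Lemma~\ref{lem:gain} is attained, which explains why the inequalities there are strict.
\end{remark}

\section{Semidefinite block-systems with arbitrary inner norms}\label{sec:psd}

Let $\cX=\cX_1\times\dots\times\cX_k$, where $\cX_i$ is the space of all symmetric, or of all diagonal, $d_i\times d_i$ matrices. The diagonal choice covers vectors. Let $\Phi_i$ be a \emph{symmetric gauge} on $\R^{d_i}$, that is, a norm invariant under permutations and sign changes. We write $\Phi_i(X_i)$ for $\Phi_i(\lambda(X_i))$, put $\norm{X}=\sum_i\Phi_i(X_i)$, and consider
\begin{equation}\label{eq:sdp}
\min\,\{\norm{X}:A(X)=b,\ X\in\cX,\ X\succeq0\}.
\end{equation}
Fix a nonempty set $\cR$ of \emph{rank patterns}, that is, integer vectors $r$ with $0\le r_i\le d_i$. Let $\Sigma$ be the set of psd $X\in\cX$ for which some $r\in\cR$ satisfies $\rank X_i\le r_i$ for all $i$. We obtain the \emph{$s$-block-sparse} matrices from the patterns with $r_i=d_i$ on a set $S$ and $r_i=0$ on $\oS$. Here one may use all $|S|\le s$ or only $|S|=s$. For $0<r_i<d_i$, the natural projectors are compressions to subspaces, and these violate (A3) on symmetric blocks.

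For a symmetric gauge $\Phi$ on $\R^d$ and $0\le r\le d$, let
\[
\gamma_{\Phi,r}(v):=\sup_{w\in\R^r_+\times\{0\}^{d-r}}\ \min_{g\in\partial\Phi(w)}\ip{g}{v}.
\]
This is the gain function for $\cC=\R^d_+$ and the projector $P$ onto the first $r$ coordinates. For a symmetric matrix $V$ we put $\gamma_{\Phi,r}(V):=\gamma_{\Phi,r}(\lambda(V))$, and we call $V$ \emph{flat} (for $\Phi$ and $r$) if $\lambda(V)$ is $P$-flat.

\begin{definition}
The map $A$ has the \emph{semidefinite NSP} if, for all $V\in\cN(A)\setminus\{0\}$ and $r\in\cR$,
\begin{equation}\label{eq:nsppsd}
n_+(V_i)\le r_i\ \ \forall\, i\in[k]\quad\Longrightarrow\quad\sum_{i=1}^k\gamma_{\Phi_i,r_i}(V_i)\le0,\tag{$\mathrm{NSP}_{\Phi,\succeq0}$}
\end{equation}
with strict inequality if all $V_i$ are flat. The property holds \emph{strictly} if the inequality is always strict.
\end{definition}

We call recovery \emph{robust} if there is a constant $c$ such that
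\begin{equation}\label{eq:robust}
\norm{X-Z}\le c\,\big(\dist(X,\Sigma)+\norm{A(X-Z)}_2\big)\quad\text{for all }X,Z\succeq0\text{ with }\norm{Z}\le\norm{X}.
\end{equation}

\begin{theorem}\label{thm:psd}
Let $A\colon\cX\to\R^m$ be linear.
\begin{enumerate}
\item Each $X^{(0)}\in\Sigma$ is the only solution of~\eqref{eq:sdp} with $b=A(X^{(0)})$ if and only if $A$ has the semidefinite NSP.
\item Recovery is robust if and only if the semidefinite NSP holds strictly.
\end{enumerate}
\end{theorem}

We pass from matrices to vectors as Oymak et al.~\cite{OMFH} do for the nuclear norm. Our tool is Lidskii's theorem \cite[Section~III.4]{Bhatia}: for symmetric $X$ and $V$, the vector $\lambda(X)-\lambda(V)$ is a convex combination of permutations of $\lambda(X-V)$. It controls the norm and the side constraint at once.

\begin{lemma}\label{lem:lidskii}
A block $V$ can be written as $X-Z$ with psd blocks $X,Z$ and $\rank X\le r$ if and only if $n_+(V)\le r$. In that case the supremum of $\Phi(X)-\Phi(Z)$ over these representations is $\gamma_{\Phi,r}(V)$, and it is attained if and only if $V$ is flat.
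\end{lemma}

\begin{proof}
Let $v=\lambda(V)$. Given $X$ and $Z$, put $x=\lambda(X)\in\R^r_+\times\{0\}^{d-r}$ and $z=x-v$. By Lidskii's theorem, $z\ge0$ and $\Phi(z)\le\Phi(Z)$. So $(x,z)$ is a pair for $v$ of value at least $\Phi(X)-\Phi(Z)$. Conversely, a pair for $v$ defines matrices $X$ and $Z$ with the same value that are diagonal in an eigenbasis of $V$. For diagonal $V$ we use a basis of unit vectors. Finally, $v$ has a pair exactly when $v_j\le0$ for all $j>r$. Now apply Lemma~\ref{lem:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
Let $\Lambda_r$ be the closed cone of all $V$ that satisfy the premise of~\eqref{eq:nsppsd}, and let $\Gamma_r(V)$ be the sum in its conclusion. Consider the representations $V=X-Z$ with $X,Z\succeq0$ and $\rank X_i\le r_i$. They can be chosen independently in each block. By Lemma~\ref{lem:lidskii}, they exist exactly for $V\in\Lambda_r$, and then $\sup(\norm{X}-\norm{Z})=\Gamma_r(V)$. This supremum is attained exactly when all blocks are flat. Part~(1) follows as in Theorem~\ref{thm:main}.

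Suppose the NSP holds strictly. The function $\max\{-\Gamma_r(V),0\}+\norm{A(V)}_2$ is continuous, positively homogeneous and positive on $\Lambda_r\setminus\{0\}$. So it is at least $\kappa\norm{V}$ there, with one $\kappa>0$ for the finitely many $r$. Given $X,Z$ as in~\eqref{eq:robust}, let $X'\in\Sigma$ be nearest to $X$, with pattern $r$. Then $V=X'-Z$ lies in $\Lambda_r$, and $-\Gamma_r(V)\le\norm{Z}-\norm{X'}\le\norm{X-X'}$. Therefore
\[
\kappa\norm{X'-Z}\le\norm{X-X'}+\norm{A(X'-Z)}_2,
\]
and~\eqref{eq:robust} follows from the triangle inequality.

Conversely, let $0\ne V\in\cN(A)\cap\Lambda_r$ with $\Gamma_r(V)\ge0$. For $\varepsilon>0$ write $V=X-Z$ with $X\in\Sigma$, $Z\succeq0$ and $\norm{Z}\le\norm{X}+\varepsilon$. Some nonnegative multiple $Z'$ of $Z$ has $\norm{Z'}\le\norm{X}$ and $\norm{Z-Z'}\le\varepsilon$. As $\varepsilon\to0$ we get $X-Z'\to V$ and $A(X-Z')\to0$, so~\eqref{eq:robust} fails.
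\end{proof}

The gain functions of the usual inner norms have closed forms.

\begin{proposition}\label{prop:forms}
Let $v_1\ge\dots\ge v_d$, with $v_j\le0$ for $j>r$.
\begin{itemize}
\item[(a)] If $r=0$, then $\gamma_{\Phi,0}(v)=-\Phi(v)$ and $v$ is flat.
\item[(b)] If $r\ge1$ and $\Phi=\norm{\cdot}_q$ with $1<q<\infty$, then $\gamma_{\Phi,r}(v)=\norm{v^+}_q+\min\{v_1,0\}$. The vector $v$ is flat if and only if $v\ge0$ or $d=1$.
\item[(c)] Let $\Phi(x)=\sum_j\omega_j|x|_{[j]}$, where $|x|_{[j]}$ is the $j$th largest absolute value, $\omega_1\ge\dots\ge\omega_d\ge0$ and $\omega_1>0$. Then $v$ is flat and
\[
\gamma_{\Phi,r}(v)=\sum_{j\le r}\omega_jv_j+\sum_{j>r}\omega_jv_{d+r+1-j}.
\]
\item[(d)] Adding $\mu\norm{\cdot}_1$ to $\Phi$, with $\mu\ge0$, adds $\mu\sum_jv_j$ to the gain and does not affect flatness.
\end{itemize}
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:gain} throughout. In (a), the only pair is $(0,-v)$. In (d), the value of every pair increases by $\mu\sum_jv_j$.

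(b) The gradients at the nonzero $w\in\R^r_+\times\{0\}^{d-r}$ are precisely the $g\ge0$ supported on $[r]$ with $\norm{g}_{q/(q-1)}=1$. If $v_1>0$, the maximum of $\ip{g}{v}$ is $\norm{v^+}_q$ by H\"older's inequality. If $v_1\le0$, then $\ip{g}{v}\le v_1\norm{g}_1\le v_1$, with equality for $g=e_1$.

If $v\ge0$ or $d=1$, the pair $(v^+,v^-)$ attains the gain. Conversely, let $v$ be flat with witness $g$. By strict convexity, $\cC^g$ is a ray or $\{0\}$, so it contains $v$ or $-v$. Unless $v\ge0$, this gives $v\le0$ and $v_1=\ip{g}{v}=-\norm{v}_q<0$. As $\norm{v}_q\ge d^{1/q}|v_1|$, we conclude $d=1$.

(c) By density it suffices to consider $w$ whose first $r$ entries are positive and distinct. Let $w_j$ be the $\pi(j)$th largest of them. For small $\tau$, the quotient in~\eqref{eq:delta} equals $\sum_{j\le r}\omega_{\pi(j)}v_j+\sum_{j>r}\omega_jv_{d+r+1-j}$. This is largest for $\pi=\mathrm{id}$, and it is the value of the pair $(w/\tau,\,w/\tau-v)$.
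\end{proof}

For block-sparse matrices, write $h_\Phi:=\gamma_{\Phi,d}$. Then~\eqref{eq:nsppsd} becomes
\begin{equation}\label{eq:block}
V_i\preceq0\ \ \forall\, i\in\oS\quad\Longrightarrow\quad\sum_{i\in S}h_{\Phi_i}(V_i)\le\sum_{i\in\oS}\Phi_i(V_i).
\end{equation}
By Lemmas~\ref{lem:gain} and~\ref{lem:lidskii}, $h_\Phi$ is the function $h_P$ of Theorem~\ref{thm:decomp} for a single psd block with $P=\mathrm{id}$ and $\oP=0$. In particular, \emph{$h_\Phi$ is a sublinear function of the matrix}. The case $q=2$ of the next statement is the criterion for the Frobenius norm and, with diagonal blocks, for nonnegative $\ell_{2,1}$-minimization.

\begin{corollary}\label{cor:schatten}
Let all inner norms be $\norm{\cdot}_q$ with $1<q<\infty$. Uniform recovery of the psd $s$-block-sparse matrices holds if and only if, for all $V\in\cN(A)\setminus\{0\}$ and $|S|\le s$,
\[
V_i\preceq0\ \ \forall\, i\in\oS\quad\Longrightarrow\quad
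\sum_{i\in S}\big(\norm{V_i^+}_q+\min\{\lambda_1(V_i),0\}\big)\le\sum_{i\in\oS}\norm{V_i}_q ,
\]
with strict inequality whenever $V_i\succeq0$ for all $i\in S$ with $d_i\ge2$.
\end{corollary}

\begin{remark}\label{rem:trace}
For inner nuclear norms, Proposition~\ref{prop:forms}(c) turns the conclusion of~\eqref{eq:nsppsd} into $\tr V<0$. So Theorem~\ref{thm:psd} contains both the block criterion \cite[Theorem~3.4]{HMPT} and, for $k=1$, the criterion for psd matrices of low rank~\cite{OH}.
\end{remark}

\section{Interrelations between the inner norms and classification}\label{sec:class}

From now on $1\le s<k$, and $\Sigma$ is the set of psd $s$-block-sparse matrices. We write $\cX_S$ for the space of matrices that vanish outside the blocks in $S$.

\subsection{Comparison of the null space conditions}

Table~\ref{tab} lists the data of~\eqref{eq:block} for common inner norms. Its last column comes from Theorem~\ref{thm:class} below.

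\begin{table}[ht]
\caption{Inner norms on equal blocks of order $d\ge2$ and dimension $D$. Here $1<q<\infty$, $2\le p\le d$, $\mu>0$, and $k$ is large.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Inner norm & $h_\Phi(V)$ & Flat $V$ & Least $m$\\
\midrule
Nuclear & $\tr V$ & all & $sD$\\
Ky Fan $p$-norm & $\lambda_1(V)+\dots+\lambda_p(V)$ & all & $sD$\\
Spectral & $\lambda_1(V)$ & all & $sD+1$\\
$\norm{\cdot}_q$ & $\norm{V^+}_q+\min\{\lambda_1(V),0\}$ & $V\succeq0$ & $sD+1$\\
$\norm{\cdot}_q+\mu\norm{\cdot}_1$ & $\norm{V^+}_q+\min\{\lambda_1(V),0\}+\mu\tr V$ & $V\succeq0$ & $sD$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Consider vectors with two blocks and $s=1$. For an injective matrix $H$ let $Mu=(Hu,-Hu)$ and $A(x_1,x_2)=x_1+Mx_2$. The null vectors are $(Mu,-u)$. For $u\ne0$ the block $Mu$ has entries of both signs, so only $S=\{1\}$ and $u\ge0$ matter.

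With inner $\ell_1$-norms, uniform recovery always holds, since the entries of $Mu$ sum to zero. With inner $\ell_2$-norms we have $\norm{(Mu)^+}_2=\norm{Hu}_2$. Hence uniform recovery holds exactly when $I-H^\top H$ is copositive, and it is robust exactly when this matrix is strictly copositive. For $H=I$ recovery is uniform but not robust, and for $H=2I$ it fails.

In the other direction, take three blocks, $s=1$, and let $((1,1),(-1,0),(-1,0))$ span $\cN(A)$. The $\ell_2$-condition is $\sqrt2<2$, which is true. The $\ell_1$-condition is $2<2$, which is false. So neither NSP implies the other.
\end{example}

\subsection{An infinite family with the least number of measurements}

Put
\[
D_i=\dim\cX_i,\qquad N=\sum_{i=1}^kD_i,\qquad
\Delta=\max_{|S|=s}\sum_{i\in S}\max\{D_i,2\},\qquad m^*=\min\{\Delta,N-1\}.
\]

\begin{theorem}\label{thm:count}
The following holds for all block sizes.
\begin{enumerate}
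\item If a linear map $A\colon\cX\to\R^m$ is injective on $\Sigma$, then $m\ge m^*$.
\item An explicit map with $m=m^*$ has the semidefinite NSP for inner nuclear norms.
\item An explicit map with $m=m^*+1$ has it for all inner norms simultaneously.
\end{enumerate}
\end{theorem}

For vector blocks of sizes $(2,1,\dots,1)$ this gives order $s$ with at most $2s$ measurements, where the family in \cite[Theorem~4.5]{HMPT} uses $2s+2$. For blocks of size one, the construction is the moment curve construction of Donoho and Tanner~\cite{DT} and Fuchs~\cite{Fuchs}, which spends two measurements on each nonzero entry. We save the factor two by giving each block two adjacent nodes, as in Gale's evenness condition~\cite{Gale}. Part~(3) uses the familiar fact that measuring the trace can reduce the feasible set to a point; see~\cite{WXT}.

\begin{proof}
(1) Writing $V=V^+-V^-$ shows that injectivity on $\Sigma$ implies
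\begin{equation}\label{eq:star}
V\in\cN(A),\quad |\{i:V_i\not\preceq0\}|\le s,\quad|\{i:V_i\not\succeq0\}|\le s\quad\Longrightarrow\quad V=0 .
\end{equation}
In particular, $A$ is injective on $\cX_S$ for $|S|=s$. Let $R=\{i:D_i\ge2\}$. If $|R|\ge s$, this already gives $m\ge\Delta$.

Otherwise let $u=s-|R|$, and let $J$ consist of $\min\{2u+1,k-|R|\}$ blocks of dimension one. Then $\dim\cX_{R\cup J}=m^*+1$. If $m<m^*$, the space $\cN(A)\cap\cX_{R\cup J}$ has dimension at least two, so its unit sphere is connected. Let $F$ be the closed set of points of this sphere with at most $u$ positive entries in $J$. Since $|J|\le2u+1$, the sets $F$ and $-F$ cover the sphere. By~\eqref{eq:star} they are disjoint, a contradiction.

(2) By Remark~\ref{rem:trace}, we need $\tr V<0$ for every nonzero null vector $V$ with $V_i\preceq0$ outside some set $S$ of size $s$. If $m^*=N-1$, take a map whose kernel is spanned by the identity matrix. As $s<k$, only its negative multiples have to be checked.

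Now let $m^*=\Delta$. Put $\alpha(X_i)=(X_i)_{11}$ and $\beta(X_i)=\tr X_i-(X_i)_{11}$. Let $\xi(X_i)$ list the $\max\{D_i,2\}-2$ independent entries of $X_i$ outside the positions $(1,1)$ and $(2,2)$. These data determine $X_i$. Measure
\[
\sum_{i=1}^k\big((2i-1)^l\,\alpha(X_i)+(2i)^l\,\beta(X_i)\big),\qquad l=1,\dots,2s,
\]
and apply a Vandermonde matrix with $\Delta-2s$ rows and distinct nodes to $(\xi(X_1),\dots,\xi(X_k))$. The polynomial
\[
p(t)=\prod_{i\in S}\Big(1-\frac{t}{2i-1}\Big)\Big(1-\frac{t}{2i}\Big)
\]
is positive at every integer other than its roots, and $p-1$ is a linear combination of $t,\dots,t^{2s}$. For $V$ as above, it follows that
\[
\tr V=\sum_{i\in\oS}\big(p(2i-1)\,\alpha(V_i)+p(2i)\,\beta(V_i)\big).
\]
Here $\alpha(V_i),\beta(V_i)\le0$, so $\tr V<0$ unless $V\in\cX_S$. In that case both Vandermonde systems have at most as many unknowns as equations, which forces $V=0$.

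(3) Append the measurement $\tr X$ to the map from~(2). Then no nonzero null vector satisfies the premise of~\eqref{eq:block}.
\end{proof}

\subsection{Classification of the inner norms}

By Theorem~\ref{thm:count}, the least number of measurements is $m^*$ or $m^*+1$ for every choice of inner norms. For equal blocks, a local property of the norm decides between the two.

\begin{theorem}\label{thm:class}
Let all $\cX_i$ be the same space, of order $d\ge2$ and dimension $D$, with the same inner norm $\Phi$. Let $m_\Phi$ be the least $m$ for which some linear $A\colon\cX\to\R^m$ has the semidefinite NSP.
\begin{enumerate}
\item If the gauge $\Phi$ is not differentiable at $e_1$, then $m_\Phi=sD$ for all $k>s$.
\item If it is differentiable at $e_1$, then $m_\Phi=sD+1$ whenever
\[
k>s+s(s+1)\binom{u}{s+1},\qquad\text{where } u=s+(d+D)^D .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Here $m^*=sD$, so we have to decide whether $m=sD$ is possible. Normalize $\Phi(e_1)=1$, write $h=h_\Phi$, and recall that $\Phi$ is nondecreasing in each coordinate on $\R^d_+$.

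\smallskip
(1) We first find an indefinite matrix $U$ with $h(U)<0$. Let $\eta\ge0$ be the one-sided derivative of $\Phi$ at $e_1$ in the direction $e_2$. If $\eta=0$, then by symmetry all partial derivatives exist at $e_1$, and $\Phi$ is differentiable there \cite[Theorem~25.2]{Rock}. Hence $\eta>0$. Convexity and homogeneity give $\Phi(ae_1+be_j)\ge a+\eta b$ for $a,b>0$ and $j\ge2$.

Let $w$ have positive entries, let $\Phi$ have the gradient $g\ge0$ at $w$, and put $b=\max_{j\ge2}w_j$. Then
\[
b\sum_{j\ge2}g_j\ \ge\ \ip{g}{w-w_1e_1}\ \ge\ \Phi(w)-\Phi(w_1e_1)\ \ge\ \eta b .
\]
Such $w$ are dense in $\R^d_+$, so $h(\diag(0,-1,\dots,-1))\le-\eta$. Slightly increasing the first entry yields $U$.

Some positive definite diagonal matrix is orthogonal to $U$. We can therefore choose linear coordinates $(\alpha,\beta,\xi)\in\R\times\R\times\R^{D-2}$ on a block such that $U=(-1,0,0)$ and $\beta>0$ on all nonzero psd blocks. For $\varepsilon>0$, let $A_\varepsilon$ consist of the $sD$ measurements
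\begin{gather*}
\sum_{i=1}^k\big((2i-1)^l\,\varepsilon\alpha(X_i)+(2i)^l\,\beta(X_i)\big),\qquad 0\le l<2s,\\
\sum_{i=1}^k i^l\,\xi(X_i),\qquad 0\le l<s.
\end{gather*}
For $|S|=s$, this map is bijective on $\cX_S$. So there are linear maps $T_{ij}$, depending on $S$ and $\varepsilon$, such that $\cN(A_\varepsilon)$ is given by
\[
V_i=\sum_{j\in\oS}T_{ij}(-V_j),\qquad i\in S .
\]
We compute them by Lagrange interpolation. As $\varepsilon\to0$, the coordinates $\beta(T_{ij}Z)$ and $\xi(T_{ij}Z)$ stay bounded, while $\varepsilon\alpha(T_{ij}Z)=L_i(2j-1)\,\varepsilon\alpha(Z)+L_i(2j)\,\beta(Z)$ with
\[
L_i(t)=(2i-t)\prod_{i'\in S\setminus\{i\}}\frac{(t-2i'+1)(t-2i')}{(2i-2i')(2i-2i'-1)} .
\]
At $t=2j$, each numerator and denominator is a product of two consecutive nonzero integers, and hence positive. For $i<j$ we get $L_i(2j)<0$ and
\[
\varepsilon\,T_{ij}Z\ \longrightarrow\ |L_i(2j)|\,\beta(Z)\,U,
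\]
uniformly on the compact set $\{Z\succeq0:\Phi(Z)=1\}$. Since $h(U)<0$, we can fix $\varepsilon$ such that $h(T_{ij}Z)\le0$ for all $S$, all $i<j$ and all $Z\succeq0$.

Next choose $c>0$ with $h(T_{ij}Z)\le c\,\Phi(Z)$ for all $S,i,j,Z$, and then $\theta\in(0,1)$ with $sc\,\theta<1$. Let $0\ne V\in\cN(A_\varepsilon)$ have $V_j\preceq0$ for $j\in\oS$. These blocks are not all zero. By sublinearity of $h$,
\[
\sum_{i\in S}h(\theta^iV_i)\ \le\ \sum_{j\in\oS}\ \sum_{i\in S,\ i>j}\theta^i c\,\Phi(V_j)\ <\ \sum_{j\in\oS}\Phi(\theta^jV_j).
\]
Thus $X\mapsto A_\varepsilon(\theta^{-1}X_1,\dots,\theta^{-k}X_k)$ satisfies~\eqref{eq:block} strictly.

\smallskip
(2) By symmetry, the gradient of $\Phi$ at $e_1$ is $e_1$. Hence $h(V)\ge\lambda_1(V)$ for all $V$. Also $\Phi(I)\le d$. Suppose that $A$ has the NSP and $m=sD$. Uniform recovery implies~\eqref{eq:star}, so $A$ is bijective on $\cX_S$ for $|S|=s$.

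Let $I^{(j)}\in\cX$ be the identity in block $j$ and zero elsewhere. For $j\notin S$, let $T^{S,j}\in\cX_S$ satisfy $A(T^{S,j})=A(I^{(j)})$. Applying~\eqref{eq:block} to $T^{S,j}-I^{(j)}$ gives
\begin{equation}\label{eq:sum}
\sum_{i\in S}\lambda_1\big(T^{S,j}_i\big)\le d .
\end{equation}

We first pass to a set of blocks on which no summand is negative. A \emph{triple} $(R,i,j)$ consists of a set $R\subseteq[k]$ of size $s-1$ and distinct $i,j\notin R$. Call it \emph{exceptional} if $T_i^{R\cup\{i\},j}$ is negative definite. Suppose $(R,i,j)$ and $(R,i',j)$ are exceptional with $i\ne i'$. Then $T^{R\cup\{i\},j}-T^{R\cup\{i'\},j}$ is a null vector supported on $R\cup\{i,i'\}$. It is negative definite in block $i$ and positive definite in block $i'$, which contradicts~\eqref{eq:star}. So at most a fraction $1/(k-s)$ of all triples is exceptional.

A set of $u$ blocks contains $s(s+1)\binom{u}{s+1}<k-s$ triples, and $u\le k$. By averaging, some set $\Omega$ of $u$ blocks contains no exceptional triple. For $S\cup\{j\}\subseteq\Omega$, all summands in~\eqref{eq:sum} are then nonnegative, and so
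\begin{equation}\label{eq:each}
d\,I-T_i^{S,j}\succeq0\qquad\text{for all }i\in S.
\end{equation}

Now we use a packing argument. Fix $R\subseteq\Omega$ of size $s-1$ and put $J=\Omega\setminus R$, so that $|J|=(d+D)^D+1$. Let $\pi$ be the projection onto the $D$-dimensional quotient $\R^m/A(\cX_R)$. For $i\in J$, let $C_i$ be the image under $\pi A$ of the psd cone of block $i$, and let $p_i=\pi A(I^{(i)})\in C_i$. By~\eqref{eq:star}, $p_i\ne0$ and $C_i\cap C_j=\{0\}$ for $i\ne j$. By~\eqref{eq:each} with $S=R\cup\{i\}$, we have $d\,p_i-p_j\in C_i$ for $j\ne i$, and this is also true for $j=i$.

The polytope $Q=\conv\{p_j:j\in J\}$ has some dimension $n$ with $1\le n\le D$. The sets $d\,p_i-Q\subseteq C_i$ pairwise share at most the origin, and they all lie in $dQ-Q$. By a theorem of Minkowski, an $n$-dimensional convex body $Q'$ with centroid $0$ satisfies $-Q'\subseteq nQ'$; see~\cite{Schneider}. Hence $dQ-Q$ lies in a translate of $(d+n)Q$. Comparing $n$-dimensional volumes gives $|J|\le(d+n)^n\le(d+D)^D$, a contradiction.
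\end{proof}

\section{Conclusion and open questions}\label{sec:open}

One null space property characterizes uniform recovery for every norm under convex or additive side constraints. For semidefinite block-systems it becomes a condition on eigenvalues, and it is precise enough to determine the least number of measurements.

Two quantitative questions remain. First, we have not tried to optimize the bound on $k$ in Theorem~\ref{thm:class}(2). We do not know the smallest number of blocks at which the Frobenius norm needs the extra measurement. Second, the maps constructed for Theorems~\ref{thm:count} and~\ref{thm:class} satisfy the NSP strictly and so give robust recovery, but we have no useful bound on the constant in~\eqref{eq:robust}. It would be valuable to know how the best constant decreases as $m$ grows beyond $sD$, and which inner norm is best in this respect.

\end{document}
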